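\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}

\newcommand{\E}{\mathrm E}
\newcommand{\Pp}{\mathrm P}
\newcommand{\post}{\Pi_n^{\mathrm{ABC}}}
\newcommand{\emp}{\widehat\Pi_{n,N}^{\mathrm{ABC}}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{On a simpler proof of minimax-rate optimality for nonparametric approximate Bayesian computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

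\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) conditions a prior on the event that a simulated summary falls near the observed one. Nguyen (2026) proved that ABC attains the minimax rate in orthogonal-series regression with $g$-and-$k$ errors and in compound Poisson decompounding. We give a shorter, elementary proof that covers posterior contraction, the risk of the posterior means, the matching lower bounds, and rejection sampling. A scalar exponential moment, evaluated at a single argument, bounds the density of the ABC posterior with respect to the prior. The proof needs no prior sieve, no Gaussian ball-volume calculation, and no composition theorem for Sobolev spaces. It also requires less of the decompounding model: the synthetic sample may have the same size as the observed sample, and the count intensity may range over any compact subinterval of $(0,\pi)$ rather than $(0,\pi/2)$.
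\end{abstract}

\section{Introduction}
\label{sec:introduction}

\subsection{Approximate Bayesian computation}

Approximate Bayesian computation (ABC) permits Bayesian inference from a model that is available only as a simulator. The rejection algorithm, which goes back to \citet{Tavare1997} and \citet{Pritchard1999}, proposes parameters from the prior and keeps those whose simulated summaries lie within a tolerance of the observed summary. The law of a retained proposal is the ideal ABC posterior. When the unknown parameter is a function, the number of summaries must grow with the sample size, and the question arises whether this posterior can still converge at the best possible rate.

\subsection{Nonparametric problems and minimax rates}

The main result of \citet{Nguyen2026} is that it can, in two models of known smoothness $\alpha$. For regression with $g$-and-$k$ errors, ABC under a Gaussian series prior contracts at rate $n^{-\alpha/(2\alpha+1)}$. For the recovery of a jump density on $[0,1]^d$ from compound Poisson totals, ABC under a square-root series prior contracts at rate $n^{-\alpha/(2\alpha+d)}$ when $\alpha>d/2$. These are Theorems~4.2 and~5.7 of that paper. Each is accompanied by a risk bound for a posterior mean, a minimax lower bound, and Monte Carlo versions (its results 4.3--4.6 and 5.8--5.12).

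We prove all of these statements, for the same target classes, priors, summaries, and tolerances, and without using any result of that paper. Its separate appendix on parametric models is not considered here.

\subsection{Main contributions}

The simplification has three parts. First, the probabilistic input is reduced to a scalar exponential moment. A distant proposal is accepted only if its synthetic summary deviates in one known direction, towards the true summary mean, so Markov's inequality in that direction bounds its acceptance probability. The variance is allowed to grow linearly with the distance from the truth. In decompounding, this growth condition follows from the Cauchy--Schwarz inequality. It replaces the uniform vector Bernstein bound over the prior support, together with the folded convolution density, the prior envelope, and the enlarged synthetic sample on which that bound rests. In regression, the unsummarized Gaussian coordinates are independent of acceptance. This replaces the prior sieve and the weighted chi-square inequality of \citet{LaurentMassart2000}.

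Second, local prior mass is computed once for both models, on a box. The probability is then a product of one-dimensional factors, and the two calculations with ball volumes and cancelling logarithms disappear. The required approximation of $\sqrt{p_0}$ is read off from the binomial series, where the original proof invokes the Sobolev composition theorems of \citet{RunstSickel1996}.

Third, stability of the decompounding summaries, jointly in the intensity and the density, follows from one divided-difference identity.

Two extensions come at no cost. The decompounding theorem holds for every synthetic sample size $m_n\ge n$, whereas \citet{Nguyen2026} takes $m_n\asymp n^{1+d/(2\alpha+d)}$. The upper limit on the intensity rises from $\pi/2$ to $\pi$. Section~6 of that paper lists both restrictions as limitations.

\subsection{Relation to the ABC literature}

The closest work is \citet{Nguyen2026}, to which the two procedures and their optimality are due. From its proof we keep the comparison of numerator and normalizer, a standard net argument, the use of the Fourier identity for the totals, the Lipschitz estimate for normalized squares, and the Monte Carlo transfer. Our lower bounds also follow its use of Assouad's method and of the latent jumps. We work with Hellinger affinities, as in \citet[Theorem~2.12]{Tsybakov2009}, which avoids a second-order expansion of the log density.

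Concentration of ABC in terms of summary means, followed by an inverse bound, is the scheme of \citet[Theorem~1]{Frazier2018}, whose deviation bounds may already depend on the parameter. \citet{Ridgway2017} uses exponential moments to obtain oracle inequalities for ABC with an exponential kernel, including a nonparametric example.

Several devices have precedents outside ABC. \citet{GineNickl2011} derive posterior contraction from concentration inequalities. Tests for $\mathcal L^2$ loss are developed by \citet{Birge2014} and \citet{Baraud2021}; the latter uses a comparison of norms on a linear space in place of a bound on the density, as we do. Coordinatewise lower bounds for Gaussian small balls are classical; compare \citet{HoffmannJorgensen1979}. Our square-root lemma is in the spirit of the power-series proof of Wiener's lemma by \citet{Newman1975} and of inverse-closedness results for approximation algebras \citep{AlmiraLuther2006,GrochenigKlotz2010}. The intensity bound $\pi$ appears in the likelihood-based study of decompounding on the circle by \citet{NicklSohl2019}.

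\subsection{Manuscript outline}

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:abstract} states the general bound. Sections~\ref{sec:regression} and~\ref{sec:decompounding} state the results for the two models, and Section~\ref{sec:discussion} comments on their scope. All proofs are in the appendices.

\section{Technical preliminaries}
\label{sec:notation}

We write $\norm{\cdot}$ for the Euclidean, $\ell^2$, or $\mathcal L^2$ norm, and $\norm{\cdot}_\infty$ for the essential supremum. The variables $G,G',G_1,G_2,\ldots$ are independent standard Gaussians. The data $X$ have law $\Pp_0$ and expectation $\E_0$ under the true parameter $\theta_0$. Constants, including those implicit in $\lesssim$ and $\asymp$, depend only on the fixed quantities that define the model, target class, and prior. Constants in posterior bounds may also depend on the tolerance factor $A$ below. In particular, all bounds are uniform in $\theta_0$. In the applications, $n$ is larger than a threshold with the same uniformity.

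Each model has an effective smoothness $a>0$, a rate $\rho_n=n^{-a/(2a+1)}$, an integer $K=K_n\ge1$, and a radius $\epsilon=\epsilon_n$ such that
\begin{equation}
  K\asymp n^{1/(2a+1)},\qquad \epsilon\asymp\rho_n\asymp K^{-a},\qquad \epsilon\ge\sqrt{K/n}.
  \label{eq:scales}
\end{equation}
Both priors use a random scale $\Lambda$, independent of the Gaussian variables, with a fixed law on an interval $[\lambda_-,\lambda_+]\subset(0,\infty)$.

Let $S^X$ be the observed summary and $S^Z$ the summary of an independent synthetic dataset. Both have at most $K+1$ real coordinates. Write $\Pp_\theta$ and $\E_\theta$ for simulation at $\theta$. Given a prior $\Pi_n$ and $A>0$, set
\begin{gather*}
  L_n(\theta;X)=\Pp_\theta\{\norm{S^Z-S^X}\le A\epsilon\},\qquad
  D_n(X)=\int L_n(\theta;X)\,\Pi_n(\mathrm d\theta),\\
  \post(\mathrm d\theta\mid X)=L_n(\theta;X)\,\Pi_n(\mathrm d\theta)/D_n(X).
\end{gather*}
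Thus, with $X$ fixed, $\post$ is the conditional law of a proposal given its acceptance. The empirical posterior $\emp$ is the empirical law of the accepted values among $N=N_n$ independent proposals, and $\E_{\mathrm{MC}}$ averages over these simulations. If $D_n(X)=0$, or if no proposal is accepted, the corresponding posterior is the point mass at a fixed fallback value $\theta^\dagger$. We usually omit the argument $X$ from both posteriors.

\section{Abstract ABC contraction and Monte Carlo transfer}
\label{sec:abstract}

Let $t(\theta)=\E_\theta S^Z$, and measure distance from the truth by
\[
  \Delta(\theta)=\norm{t(\theta)-t(\theta_0)}/\epsilon .
\]

\begin{condition}[Local mass and a directional exponential moment]
\label{cond:main}
For a constant $C_0>0$:
\begin{enumerate}[label=(H\arabic*)]
\item $\Pi_n\{\Delta\le C_0\}\ge e^{-C_0K}$.
\item For $\Pi_n$-almost every $\theta$ and every unit vector $u$,
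\[
  \log\E_\theta\exp\Bigl\{\frac K\epsilon\langle u,S^Z-t(\theta)\rangle\Bigr\}\le K\{C_0+\Delta(\theta)/2\}.
\]
The same inequality holds at $\theta=\theta_0$ for $S^X$ under $\Pp_0$.
\end{enumerate}
\end{condition}

\begin{theorem}[Ideal ABC posterior density bound]
\label{thm:abstract}
Assume Condition~\ref{cond:main}. Put $B=4C_0+10$ and $\kappa=C_0+1$, let $A\ge A_0=2B+C_0$, and put $b=2(C_0+A+B+\kappa)$. There is an event $\mathcal E_n$ with $\Pp_0(\mathcal E_n^c)\le e^{-K}$ on which
\begin{equation}
  D_n(X)\ge e^{-\kappa K},\qquad
  \frac{\mathrm d\post}{\mathrm d\Pi_n}\le e^{-K(\Delta-b)/2}.
  \label{eq:density-bound}
\end{equation}
In particular, on $\mathcal E_n$,
\begin{equation}
  \post\{\Delta>b+2\}\le e^{-K},\qquad \int\Delta^2\,\mathrm d\post\le2(b+2)^2.
  \label{eq:tail-moment}
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:abstract}.
\end{proof}

\begin{corollary}[Monte Carlo transfer]
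\label{cor:mc}
In the setting of Theorem~\ref{thm:abstract}, every measurable loss $\ell\ge0$ satisfies
\[
  \E_0\E_{\mathrm{MC}}\int\ell\,\mathrm d\emp
  \le\E_0\int\ell\,\mathrm d\post+\ell(\theta^\dagger)\bigl\{e^{-K}+\exp(-Ne^{-\kappa K})\bigr\}.
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{app:abstract}.
\end{proof}

The abstract theorem of \citet[Section~3]{Nguyen2026} starts one step later. Its five hypotheses directly supply a lower bound for the normalizer and an upper bound for the numerator, and its proof divides one by the other. That division needs no simplification. The work lies in establishing such bounds for the two models, and it is this work that Condition~\ref{cond:main} shortens.

\section{Orthogonal-series regression with \texorpdfstring{$g$-and-$k$}{g-and-k} errors}
\label{sec:regression}

\subsection{Model, summaries, and Gaussian series prior}

For $\alpha,R>0$, the target class is $\Theta_\alpha(R)=\{\theta\in\ell^2:\sum_jj^{2\alpha}\theta_j^2\le R^2\}$. Take
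\[
  a=\alpha,\qquad K=\lceil n^{1/(2\alpha+1)}\rceil,\qquad \epsilon=K^{-\alpha}+\sqrt{K/n}.
\]
Given $g>0$ and $0<c<1/2$, let $h(z)=z\{1+c\tanh(gz/2)\}-\mu$, where $\mu$ is chosen so that $\E h(G)=0$. The observations are
\[
  X_i=\sum_{j=1}^n\theta_{0j}\phi_j(i)+\zeta_i,\qquad 1\le i\le n,
\]
with independent errors $\zeta_i$ distributed as $h(G)$. The design is $\phi_1=1$ and $\phi_j(i)=\sqrt2\cos\{\pi(j-1)(i-1/2)/n\}$ for $j\ge2$. We use only its orthogonality, $n^{-1}\sum_i\phi_j(i)\phi_k(i)=\mathbf 1\{j=k\}$.

The summary is $S^X=(n^{-1}\sum_i\phi_j(i)X_i)_{j\le K}$, and $S^Z$ is the same statistic of $n$ synthetic observations. Hence $t(\theta)=(\theta_1,\ldots,\theta_K)$. The prior is the law of
\[
  \theta_j=\Lambda j^{-\alpha-1/2}G_j,\qquad j\ge1,
\]
and $\theta^\dagger=0$. Let $\mathcal C_n$ be the projection of $\ell^2$ onto the closed ball of radius $\sqrt K$ about zero. The clipped posterior mean is $\widehat\theta_n=\int\mathcal C_n(\theta)\,\mathrm d\post$.

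\subsection{Ideal ABC posterior upper bound}

\begin{theorem}[Regression contraction and risk]
\label{thm:reg-upper}
There is $A_0$ such that each $A\ge A_0$ admits an $L_0$ with the following property. For every $L\ge L_0$, uniformly over $\theta_0\in\Theta_\alpha(R)$,
\begin{gather*}
  \E_0\post\{\norm{\theta-\theta_0}>L\rho_n\}\to0,\\
  \E_0\norm{\widehat\theta_n-\theta_0}^2\le\E_0\int\norm{\mathcal C_n(\theta)-\theta_0}^2\,\mathrm d\post\lesssim\rho_n^2=n^{-2\alpha/(2\alpha+1)}.
\end{gather*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:regression}.
\end{proof}

\subsection{Minimax lower bound}

\begin{theorem}[Regression lower bound]
\label{thm:reg-lower}
With the infimum taken over all estimators,
\[
  \inf_{\widetilde\theta_n}\sup_{\theta_0\in\Theta_\alpha(R)}\E_0\norm{\widetilde\theta_n-\theta_0}^2\gtrsim\rho_n^2.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:regression}.
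\end{proof}

\subsection{Monte Carlo estimators}

\begin{corollary}[Regression by rejection ABC]
\label{cor:reg-mc}
There is $\kappa<\infty$ such that, with $\emp$ in place of $\post$ and $\E_0\E_{\mathrm{MC}}$ in place of $\E_0$, the contraction statement of Theorem~\ref{thm:reg-upper} holds if $Ne^{-\kappa K}\to\infty$, and its risk bound holds if $Ne^{-\kappa K}\ge2\log(1/\rho_n)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:regression}.
\end{proof}

\section{Nonparametric decompounding from aggregate observations}
\label{sec:decompounding}

\subsection{Compound Poisson model and periodic Sobolev class}

The parameter is now $\theta=(\beta,p)$. Here $p$ is a square-integrable probability density on $[0,1]^d$, and
\[
  \beta\in\mathcal I=[\underline\beta,\overline\beta],\qquad 0<\underline\beta<\overline\beta<\pi .
\]
A total at $\theta$ is $Y_1+\cdots+Y_\tau$, where the count $\tau$ is Poisson with mean $\beta$, the jumps $Y_k$ have density $p$, and all are independent. Almost surely, a total is zero exactly when its count is zero. The data are $n$ independent totals $X_1,\ldots,X_n$ at $\theta_0=(\beta_0,p_0)$.

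Let $\varphi_1=1,\varphi_2,\ldots$ be the orthonormal basis of $\mathcal L^2([0,1]^d)$ formed by tensor products of $1$, $\sqrt2\cos(2\pi qx)$, and $\sqrt2\sin(2\pi qx)$, $q\ge1$, regarded as periodic functions on $\mathbb R^d$. Order it by the largest frequency $q_j$ occurring in $\varphi_j$. The space $\mathcal V_J=\operatorname{span}\{\varphi_j:q_j\le J\}$ has dimension $(2J+1)^d$, so $1+q_j\asymp j^{1/d}$. Products satisfy $\mathcal V_J\mathcal V_{J'}\subset\mathcal V_{J+J'}$. Write $\Proj_J$ for the orthogonal projection onto $\mathcal V_J$.

Fix $\alpha>d/2$, $R>0$, and $0<m<1<M$. The target class is $\mathcal I\times\mathcal P_\alpha$, where $\mathcal P_\alpha$ consists of the densities with
\[
  m\le p\le M\ \text{a.e.},\qquad \sum_{j\ge2}(1+q_j)^{2\alpha}\langle p,\varphi_j\rangle^2\le R^2.
\]
Take
\[
  a=\alpha/d,\qquad J_n=\lceil n^{1/(2\alpha+d)}\rceil,\qquad K=(4J_n+1)^d-1,\qquad \epsilon=J_n^{-\alpha}+\sqrt{K/n}.
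\]
Then \eqref{eq:scales} holds, and $a>1/2$ gives
\begin{equation}
  \sqrt K\,\epsilon\asymp K/\sqrt n\to0.
  \label{eq:small}
\end{equation}

\subsection{Zero-count and trigonometric summaries}

Let $\psi=(\varphi_2,\ldots,\varphi_{K+1})$ list the nonconstant basis functions of $\mathcal V_{2J_n}$. Since $\cos^2+\sin^2=1$, we have $\norm{\psi(x)}^2=K$ for every $x$. Put $\xi(x)=(\mathbf 1\{x=0\},\mathbf 1\{x\ne0\}\psi(x))$ and
\[
  S^X=\frac1n\sum_{i=1}^n\xi(X_i),\qquad S^Z=\frac1{m_n}\sum_{i=1}^{m_n}\xi(Z_i),
\]
where the $Z_i$ are independent synthetic totals and $m_n\ge n$ is arbitrary. The setting of \citet{Nguyen2026} is the case $m_n=n(2J_n+1)^d$ and $\overline\beta<\pi/2$.

\begin{proposition}[Stability of the summary means]
\label{prop:stability}
Uniformly over all parameters $(\beta,p)$ and all $(\beta_0,p_0)\in\mathcal I\times\mathcal P_\alpha$,
\[
  \norm{t(\beta,p)-t(\beta_0,p_0)}\asymp|\beta-\beta_0|+\norm{\Proj_{2J_n}(p-p_0)}.
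\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:decompounding}.
\end{proof}

\subsection{Square-root Gaussian series prior and intensity prior}

Under $\Pi_n$, the intensity has a fixed density bounded away from zero on $\mathcal I$. Independently of it,
\[
  p=\frac{g^2}{\norm g^2},\qquad g=1+\sum_{j=2}^{(2J_n+1)^d}v_j\varphi_j,\qquad v_j=\Lambda(1+q_j)^{-\alpha-d/2}G_j .
\]
Every such $p$ lies in $\mathcal V_{2J_n}$. The fallback value has density component $p^\dagger=1$, and the posterior mean density is $\widehat p_n=\int p\,\mathrm d\post$.

\begin{proposition}[Local prior mass]
\label{prop:mass}
There is $C<\infty$ such that $\Pi_n\{\norm{p-p_0}\le C\epsilon\}\ge e^{-CK}$ for all $p_0\in\mathcal P_\alpha$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:decompounding}.
\end{proof}

\subsection{Ideal ABC posterior upper bound}

\begin{theorem}[Decompounding contraction and risk]
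\label{thm:dec-upper}
There is $A_0$ such that each $A\ge A_0$ admits an $L_0$ with the following property. For every $L\ge L_0$, uniformly over $(\beta_0,p_0)\in\mathcal I\times\mathcal P_\alpha$ and $m_n\ge n$,
\begin{gather*}
  \E_0\post\{\norm{p-p_0}>L\rho_n\}\to0,\\
  \E_0\norm{\widehat p_n-p_0}^2\le\E_0\int\norm{p-p_0}^2\,\mathrm d\post\lesssim\rho_n^2=n^{-2\alpha/(2\alpha+d)}.
\end{gather*}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:decompounding}.
\end{proof}

\subsection{Minimax lower bound}

\begin{theorem}[Decompounding lower bound]
\label{thm:dec-lower}
With the infimum taken over all estimators based on $X_1,\ldots,X_n$,
\[
  \inf_{\widetilde p_n}\sup_{(\beta_0,p_0)\in\mathcal I\times\mathcal P_\alpha}\E_0\norm{\widetilde p_n-p_0}^2\gtrsim\rho_n^2.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:decompounding}.
\end{proof}

\subsection{Monte Carlo estimators}

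\begin{corollary}[Decompounding by rejection ABC]
\label{cor:dec-mc}
There is $\kappa<\infty$ such that, with $\emp$ in place of $\post$ and $\E_0\E_{\mathrm{MC}}$ in place of $\E_0$, the contraction statement of Theorem~\ref{thm:dec-upper} holds if $Ne^{-\kappa K}\to\infty$, and its risk bound holds if $Ne^{-\kappa K}\ge2\log(1/\rho_n)$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:decompounding}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The synthetic summaries need not concentrate uniformly over the prior. A proposed jump density can make the summary very noisy only by being far from the truth, and its distance then outweighs the extra noise. This is why $n$ synthetic totals suffice.

The intensity bound enters only through the zeros $\pm2\pi\mathbf i$ of $(e^z-1)/z$. We do not claim that $\pi$ is the exact threshold for this procedure. The other limitations of \citet{Nguyen2026} remain: the smoothness is known, the sufficient number of proposals is exponential in $K$, and no coverage statement is made for credible sets.

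\section*{Declarations}
This manuscript was written by an AI system and has not been independently refereed.

\appendix

\section{Auxiliary results}
\label{app:auxiliary}

\begin{lemma}[Sequences with polynomial tails]
\label{lem:box}
Assume \eqref{eq:scales}, and let $(y_j)$ be a real sequence with
\begin{equation}
  \sum_{j\ge i}y_j^2\lesssim i^{-2a},\qquad i\ge1.
  \label{eq:tails}
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item If $k\asymp K$ and $\sigma_j\asymp j^{-a-1/2}$, then $\Pp\{\max_{j\le k}|\sigma_jG_j-y_j|\le n^{-1/2}\}\ge e^{-CK}$ for a constant $C$.
\item If $a>1/2$, then $\sum_{j\ge i}|y_j|\lesssim i^{1/2-a}$ for $i\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j\le k$ we have $(\sqrt n\sigma_j)^{-1}\asymp(j/k)^{a+1/2}\le1$. Bounding the Gaussian density below on the interval gives
\[
  \Pp\{|\sigma_jG_j-y_j|\le n^{-1/2}\}
  \gtrsim\frac{1}{\sqrt n\sigma_j}\exp\Bigl\{-\frac{y_j^2+1/n}{\sigma_j^2}\Bigr\}
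  \gtrsim(j/k)^{a+1/2}e^{-C'j^{2a+1}y_j^2}.
\]
Part (i) follows on multiplying over $j$, because $\prod_{j\le k}(j/k)=k!/k^k\ge e^{-k}$ and
\[
  \sum_{j\le k}j^{2a+1}y_j^2\lesssim\sum_{i\le k}i^{2a}\sum_{j\ge i}y_j^2\lesssim k .
\]
For (ii), the Cauchy--Schwarz inequality bounds the sum over $2^ri\le j<2^{r+1}i$ by a constant times $(2^ri)^{1/2-a}$. Sum over $r\ge0$.
\end{proof}

The affinity of two laws with densities $f,f'$ is $\int\sqrt{ff'}=1-\frac12\int(\sqrt f-\sqrt{f'})^2$. It is multiplicative over independent observations.

\begin{lemma}[Assouad's bound]
\label{lem:assouad}
Let $u_1,\ldots,u_K$ be orthonormal in a Hilbert space, let $\eta>0$, and put $\vartheta_\omega=\vartheta_*+\eta\sum_j\omega_ju_j$ for $\omega\in\{-1,1\}^K$. Suppose that the data laws at $\vartheta_\omega$ and $\vartheta_{\omega'}$ have affinity at least $1/2$ whenever $\omega$ and $\omega'$ differ in one coordinate. Then every estimator satisfies $\max_\omega\E_\omega\norm{\widetilde\vartheta-\vartheta_\omega}^2\ge K\eta^2/4$.
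\end{lemma}

\begin{proof}
Put $T_j=\langle\widetilde\vartheta-\vartheta_*,u_j\rangle$, and let $f_\pm$ be the data densities at two vertices that differ only in $\omega_j=\pm1$. By the Cauchy--Schwarz inequality,
\[
  \eta\le\int(|T_j-\eta|+|T_j+\eta|)\sqrt{f_+f_-}\le\{\E_+(T_j-\eta)^2\}^{1/2}+\{\E_-(T_j+\eta)^2\}^{1/2}.
\]
Hence the average of $\E_\omega(T_j-\eta\omega_j)^2$ over $\omega$ is at least $\eta^2/4$. Sum over $j$ and apply Bessel's inequality.
\end{proof}

\section{Proofs for the abstract results}
\label{app:abstract}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
The unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points \citep[Corollary~4.2.13]{Vershynin2018}, and every $x\in\mathbb R^k$ satisfies $\langle u,x\rangle\ge\norm x/2$ for some $u$ in the net. Since $5^{K+1}\le e^{4K}$, (H2) and Markov's inequality give, when $\Delta(\theta)\le C_0$,
\[
  \Pp_\theta\{\norm{S^Z-t(\theta)}>B\epsilon\}\le e^{4K-BK/2+2C_0K}=e^{-K}.
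\]
Likewise, $\mathcal E_n=\{\norm{S^X-t(\theta_0)}\le B\epsilon\}$ fails with probability at most $e^{-K}$.

Fix $X\in\mathcal E_n$. As $A\ge2B+C_0$, the triangle inequality gives $L_n(\theta;X)\ge1-e^{-K}\ge e^{-K}$ when $\Delta(\theta)\le C_0$. By (H1), $D_n(X)\ge e^{-\kappa K}$.

For general $\theta$, choose a unit vector $u$ with $t(\theta_0)-t(\theta)=\epsilon\Delta(\theta)u$. Acceptance implies $\norm{S^Z-t(\theta_0)}\le(A+B)\epsilon$, and therefore $\langle u,S^Z-t(\theta)\rangle\ge\{\Delta(\theta)-A-B\}\epsilon$. By (H2) and Markov's inequality,
\[
  L_n(\theta;X)\le\exp[K\{C_0+A+B-\Delta(\theta)/2\}].
\]
Dividing by $D_n(X)$ proves \eqref{eq:density-bound}. On $\{\Delta>b+2\}$, the density bound is at most $e^{-K}$. Its product with $\Delta^2$ is at most $(b+2)^2$ there, because $x^2e^{-Kx/2}$ decreases for $x\ge4$. Integrating against $\Pi_n$ proves \eqref{eq:tail-moment}.
\end{proof}

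\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Given $X$ and a nonempty set of accepted indices, each accepted proposal has law $\post$. The set is empty with probability $\{1-D_n(X)\}^N$, which is at most $\exp(-Ne^{-\kappa K})$ on $\mathcal E_n$. Average over $X$.
\end{proof}

\section{Proofs for orthogonal-series regression with \texorpdfstring{$g$-and-$k$}{g-and-k} errors}
\label{app:regression}

With $x=gz/2$, we have $h'(z)=1+c(\tanh x+x\operatorname{sech}^2x)$. Since $|x|\operatorname{sech}^2x\le|x|/(1+x^2)\le1/2$, it follows that $1/4\le h'\le2$. Also, $h''(z)=cg(1-x\tanh x)\operatorname{sech}^2x$ is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:reg-upper}]
The sequence $\theta_0$ satisfies \eqref{eq:tails}. Apply Lemma~\ref{lem:box}(i) conditionally on $\Lambda$, with $k=K$. On the resulting box $\Delta\le1$, so (H1) holds.

By Jensen's inequality, symmetry, and $|h'|\le2$,
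\[
  \E e^{sh(G)}\le\E\cosh[s\{h(G)-h(G')\}]\le\E\cosh\{2s(G-G')\}=e^{4s^2}.
\]
By orthogonality, a unit projection of either centered summary has the form $\sum_iw_i\zeta_i$ with $\sum_iw_i^2=1/n$. The left side of (H2) is thus at most $4K^2/(n\epsilon^2)\le4K$, and Theorem~\ref{thm:abstract} applies.

To pass from $\Delta$ to the loss, put $W=\lambda_+^2\sum_{j>K}j^{-2\alpha-1}G_j^2$. Then
\[
  \norm{\theta-\theta_0}^2\le\epsilon^2\Delta^2+2W+2R^2\epsilon^2,\qquad
  \E W\lesssim\epsilon^2,\qquad \operatorname{Var}W\lesssim\epsilon^4/K .
\]
Given $X$, acceptance depends only on $\Lambda,G_1,\ldots,G_K$ and the synthetic errors. Conditioning on acceptance therefore leaves the law of $W$ unchanged. On $\mathcal E_n$, \eqref{eq:tail-moment} and Chebyshev's inequality now give, for all sufficiently large $L$,
\[
  \post\{\norm{\theta-\theta_0}>L\rho_n\}\lesssim1/K,\qquad \int\norm{\theta-\theta_0}^2\,\mathrm d\post\lesssim\epsilon^2 .
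\]
Contraction follows. Once $\sqrt K\ge R$, clipping does not increase the distance to $\theta_0$, and it bounds the squared distance by $4K$. The event $\mathcal E_n^c$ thus adds at most $4Ke^{-K}\lesssim\epsilon^2$ to the expected clipped second moment. Jensen's inequality gives the bound for $\widehat\theta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg-lower}]
Use Lemma~\ref{lem:assouad} with $\vartheta_*=0$, the first $K$ coordinate vectors, and $\eta=\delta/\sqrt n$. For a small constant $\delta>0$ the cube lies in $\Theta_\alpha(R)$, since $K^{2\alpha+1}\eta^2\lesssim\delta^2$. The error density $q$ satisfies $q(h(z))h'(z)=(2\pi)^{-1/2}e^{-z^2/2}$, so
\[
  I:=\norm{(\sqrt q)'}^2=\frac14\E\Bigl\{\frac{G}{h'(G)}+\frac{h''(G)}{h'(G)^2}\Bigr\}^2<\infty .
\]
By Minkowski's integral inequality, a shift by $s$ moves $\sqrt q$ by at most $|s|\sqrt I$ in $\mathcal L^2$. Neighboring vertices shift the observations by amounts $s_i$ with $\sum_is_i^2=4\delta^2$. Their affinity is therefore at least $1-\frac12I\sum_is_i^2=1-2I\delta^2$, which exceeds $1/2$ for small $\delta$. The lemma gives the lower bound $\delta^2K/(4n)\asymp\rho_n^2$.
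\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg-mc}]
Apply Corollary~\ref{cor:mc} to the losses $\mathbf 1\{\norm{\theta-\theta_0}>L\rho_n\}$ and $\norm{\mathcal C_n(\theta)-\theta_0}^2$, which are uniformly bounded at $\theta^\dagger$. The extra term is $o(1)$ under the first budget and $O(\rho_n^2)$ under the second. Jensen's inequality gives the bound for the empirical mean.
\end{proof}

\section{Proofs for nonparametric decompounding}
\label{app:decompounding}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Write $t(\beta,p)=(e^{-\beta},s)$ and $t(\beta_0,p_0)=(e^{-\beta_0},s_0)$. A unitary change of coordinates replaces $\psi$ by the exponentials $e^{2\pi\mathbf i\langle k,x\rangle}$, where $k\in\mathbb Z^d$ and $0<\max_r|k_r|\le2J_n$. Let $z_k$ and $w_k$ be their integrals against $p$ and $p_0$. These numbers lie in the closed unit disk $\mathbb D$, and
\[
  \norm{z-w}=\norm{\Proj_{2J_n}(p-p_0)},\qquad \norm w\le\norm{p_0}\le\sqrt M .
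\]
Conditioning on the count gives $s_k=e^{-\beta}(e^{\beta z_k}-1)$, and similarly for $s_0$. Let $H$ be the entire function $H(x)=(e^x-1)/x$, and put $\Phi(\beta,x,y)=\beta e^{\beta(y-1)}H(\beta(x-y))$. Then
\[
  s_k-s_{0k}=\Phi(\beta,z_k,w_k)(z_k-w_k)+\{\Phi(\beta,w_k,0)-\Phi(\beta_0,w_k,0)\}w_k .
\]
The smooth function $\Phi$ has no zero on the compact set $\mathcal I\times\mathbb D^2$, because $|\beta(x-y)|\le2\overline\beta<2\pi$. Hence $|\Phi|\asymp1$ there, and $\Phi$ is Lipschitz in $\beta$. As vectors indexed by $k$, the first term therefore has norm $\asymp\norm{z-w}$ and the second has norm $\lesssim|\beta-\beta_0|$. Consequently,
\[
  |\beta-\beta_0|+\norm{s-s_0}\asymp|\beta-\beta_0|+\norm{z-w}.
\]
The claim follows because $|e^{-\beta}-e^{-\beta_0}|\asymp|\beta-\beta_0|$.
\end{proof}

Let $e_J(f)=\norm{f-\Proj_Jf}$ be the distance from $f$ to $\mathcal V_J$. Consider the property
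\begin{equation}
  \norm f\lesssim1,\qquad e_J(f)\lesssim(J+1)^{-\alpha}\quad\text{for all }J\ge0 .
  \label{eq:approx}
\end{equation}
It holds for $p_0\in\mathcal P_\alpha$ by definition. It implies \eqref{eq:tails} for $y_j=\langle f,\varphi_j\rangle$, since $\sum_{j\ge i}y_j^2\le e_{q_i-1}(f)^2$ and $q_i\asymp i^{1/d}$ for $i\ge2$.

\begin{lemma}[Approximation of the square root]
\label{lem:root}
The function $\sqrt{p_0}$ satisfies \eqref{eq:approx}, uniformly over $p_0\in\mathcal P_\alpha$.
\end{lemma}

\begin{proof}
Put $f=1-p_0/M$ and $\gamma=1-m/(2M)<1$. Then $f$ satisfies \eqref{eq:approx}, and $\norm f_\infty\le1-m/M$. By Lemma~\ref{lem:box}(ii) and $|\varphi_j|\le2^{d/2}$, there is a constant $J_0$ such that $\norm{\Proj_Jf}_\infty\le\gamma$ for $J\ge J_0$. Let $f_J=\Proj_Jf$ for these $J$, and $f_J=0$ for $J<J_0$. For every $J\ge0$,
\[
  f_J\in\mathcal V_J,\qquad \norm{f_J}_\infty\le\gamma,\qquad \norm{f-f_J}\lesssim(J+1)^{-\alpha}.
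\]
The $r$th power of $f_{\lfloor J/r\rfloor}$ lies in $\mathcal V_J$, and $\lfloor J/r\rfloor+1\ge(J+1)/r$. Hence, uniformly in $r\ge1$,
\[
  e_J(f^r)\le r\gamma^{r-1}\norm{f-f_{\lfloor J/r\rfloor}}\lesssim r^{1+\alpha}\gamma^{r-1}(J+1)^{-\alpha}.
\]
The binomial series $\sqrt{p_0/M}=\sum_{r\ge0}\binom{1/2}{r}(-f)^r$ converges in $\mathcal L^\infty$, and its coefficients have modulus at most one. Thus $e_J(\sqrt{p_0})\le\sqrt M\sum_{r\ge1}e_J(f^r)\lesssim(J+1)^{-\alpha}$. Finally, $\norm{\sqrt{p_0}}=1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
Let $g_0=\sqrt{p_0}/\int\sqrt{p_0}$ and $y_j=\langle g_0,\varphi_j\rangle$, so that $y_1=1$. Since $\int\sqrt{p_0}\ge\sqrt m$, we have $\norm{g_0}_\infty\lesssim1$, and $g_0$ satisfies \eqref{eq:approx} by Lemma~\ref{lem:root}. Apply Lemma~\ref{lem:box}(i) conditionally on $\Lambda$, with $k=(2J_n+1)^d\le K$, and discard the constraint on the first coordinate. With prior probability at least $e^{-CK}$, we have $|v_j-y_j|\le n^{-1/2}$ for $2\le j\le k$. On this box, Lemma~\ref{lem:box}(ii) and \eqref{eq:small} give
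\[
  \norm g_\infty\lesssim\sum_j|y_j|+K/\sqrt n\lesssim1,
  \qquad\text{while}\qquad
  \norm{g-g_0}\le\sqrt{K/n}+e_{J_n}(g_0)\lesssim\epsilon .
\]
Hence $\norm{g^2-g_0^2}\lesssim\epsilon$. Since $\norm g\ge1$ and
\[
  \norm g^2(p-p_0)=(g^2-g_0^2)-p_0\int(g^2-g_0^2),
\]
it follows that $\norm{p-p_0}\le(1+\sqrt M)\norm{g^2-g_0^2}\lesssim\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec-upper}]
The event $|\beta-\beta_0|\le\epsilon$ has prior probability $\gtrsim\epsilon\gtrsim e^{-K}$. Together with Propositions~\ref{prop:stability} and~\ref{prop:mass}, this gives (H1). For $p\in\mathcal V_{2J_n}$, Proposition~\ref{prop:stability} and $e_{2J_n}(p_0)\le R\epsilon$ give
\begin{equation}
  \norm{p-p_0}\lesssim\epsilon\{1+\Delta(\theta)\}.
  \label{eq:loss}
\end{equation}

To check (H2), let $\theta$ be a prior draw or $\theta_0$; in both cases \eqref{eq:loss} holds. Let $Z$ be one total at $\theta$, and let $u=(u_0,u')$ be a unit vector. The periodic function $f=\langle u',\psi\rangle$ has $\norm f\le1$ and $\norm f_\infty\le\sqrt K$, as do all its translates. Writing $p=p_0+(p-p_0)$ and using the Cauchy--Schwarz inequality, we obtain
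\[
  \int f(x+y)^2p(x)\,\mathrm dx\le M+\sqrt K\,\norm{p-p_0},\qquad y\in\mathbb R^d .
\]
Given a positive count, $Z$ is the sum of the first jump and an independent remainder. By \eqref{eq:loss} and \eqref{eq:small}, the centered variable $U=\langle u,\xi(Z)-t(\theta)\rangle$ therefore satisfies, for large $n$,
\[
  \E U^2\le1+M+\sqrt K\,\norm{p-p_0}\le M+2+\Delta(\theta)/2 .
\]
Also $|U|\le2\sqrt K$. For a sample size $r\in\{n,m_n\}$, put $s=K/(r\epsilon)$. Then $|sU|\le2K/\sqrt n\le1$ for large $n$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the left side of (H2) is
\[
  r\log\E e^{sU}\le rs^2\,\E U^2=\frac{K^2}{r\epsilon^2}\,\E U^2\le K\{M+2+\Delta(\theta)/2\}.
\]
Thus Theorem~\ref{thm:abstract} applies.

On $\mathcal E_n$, \eqref{eq:tail-moment} and \eqref{eq:loss} give, for all sufficiently large $L$,
\[
  \post\{\norm{p-p_0}>L\rho_n\}\le e^{-K},\qquad \int\norm{p-p_0}^2\,\mathrm d\post\lesssim\epsilon^2 .
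\]
Contraction follows. Every density in $\mathcal V_{2J_n}$, including $p^\dagger$, has $\norm p^2=1+\norm{\int\psi p}^2\le1+K$. Hence $\widehat p_n$ is well defined, and $\mathcal E_n^c$ adds $O(Ke^{-K})=O(\epsilon^2)$ to the expected second moment. Jensen's inequality gives the bound for $\widehat p_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec-lower}]
Fix $\beta\in\mathcal I$, put $\eta=\delta/\sqrt n$, and consider $p_\omega=1+\eta\langle\omega,\psi\rangle$ for $\omega\in\{-1,1\}^K$. These functions integrate to one and satisfy $\norm{p_\omega-1}_\infty\le\delta K/\sqrt n\to0$. Their Sobolev sums are at most $K(1+2J_n)^{2\alpha}\eta^2\lesssim\delta^2$. They therefore belong to $\mathcal P_\alpha$ for a small constant $\delta>0$ and large $n$.

As $p_\omega\ge m$, neighboring densities have affinity $\gamma\ge1-\eta^2/(2m)$. It suffices to bound the risk of estimators that see all counts and jumps. For these data, neighboring vertices have affinity
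\[
  \Bigl(\sum_{r\ge0}e^{-\beta}\frac{\beta^r}{r!}\gamma^r\Bigr)^n=e^{-n\beta(1-\gamma)}\ge e^{-\beta\delta^2/(2m)}\ge\frac12
\]
when $\delta$ is small. Lemma~\ref{lem:assouad} gives the lower bound $\delta^2K/(4n)\asymp\rho_n^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dec-mc}]
Argue as for Corollary~\ref{cor:reg-mc}, with the losses $\mathbf 1\{\norm{p-p_0}>L\rho_n\}$ and $\norm{p-p_0}^2$. Both are at most $M$ at $p^\dagger=1$.
\end{proof}

\end{document}
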